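# Minimax rates in the two-line fitting model with unequal error variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points on two intersecting lines are observed with isotropic Gaussian errors. When the errors have a common variance, the lines can be estimated at the rate $n^{-1/2}$. We ask what happens when every point has its own unknown variance. For a single line the rate does not change.

For two lines the minimax rate becomes $\exp(-\Theta(\ln n/\ln\ln n))$, however short the fixed interval that contains the variances. If the interval shrinks with $n$, the rate $n^{-1/2}$ is attainable exactly when its length is bounded by a negative power of $n$. The length $(\ln n)^{-b}$, $b\ge1$, gives the rate $n^{-(b-1)/(2b)+o(1)}$.

If only the rotation of the pair of lines is unknown, the rate is $n^{-1/2}$ when the angle between the lines is a rational multiple of $\pi$. For every other angle no polynomial rate is attainable.

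## 1 Introduction

### 1.1 Two-line fitting model with unequal variances

Let $X=\ell_1\cup\ell_2$ be a pair of lines in $\mathbb R^2=\mathbb C$ that meet at a point $o$ at an angle $\theta\in(0,\pi/2]$. We observe
$$z_j=\zeta_j+\sqrt{v_j}\,\gamma_j,\qquad \zeta_j\in X,\qquad j=1,\dots,n .$$
The vectors $\gamma_j\sim N(0,\mathbf I)$ are independent. The pairs $(\zeta_j,v_j)$ are i.i.d. with an unknown distribution $G$ and are independent of the $\gamma_j$. Thus the error variance may depend on the true point. The distribution of $z_j$ is denoted by $P_G$.

Fix $A\ge10$. For $0\le h\le A$, let $\mathcal G(h)$ be the set of pairs $(X,G)$ that satisfy three conditions.

- **(C1)** $\sin\theta\ge1/A$.
- **(C2)** $G$ is concentrated on $\{\zeta\in X:|\zeta|\le A\}\times I$ for some closed interval $I\subset[0,A]$ of length $h$.
- **(C3)** Each of the four half-lines that form $\{\zeta\in X:|\zeta-o|\ge1/A\}$ has probability at least $1/A$.

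The interval $I$ is unknown, so $h=0$ is the case of a common unknown variance. The conditions imply $|o|\le A$.

The loss is the metric
$$\rho(X,X')=|o-o'|+\min\max_{l=1,2}\angle(\ell_l,\ell_l'),$$
where the minimum is over the two numberings of the lines. On $\mathcal G(A)$ we have $\rho\le3A$. The minimax risk is
$$R_n(h)=\inf_{\widehat X}\sup_{(X,G)\in\mathcal G(h)}\mathsf E\,\rho(\widehat X,X).$$
We write $R_n^\theta(h)$ for the minimax risk over the subclass in which $o=0$ and the angle equals a given $\theta$.

### 1.2 Adjusted least squares and unequal variances

Shklyar [15] treats the case of a common variance. He regards the two lines as a degenerate conic, projects the adjusted least squares estimator of [8], and proves $\sqrt n$-asymptotic normality. Is the common variance needed?

For one line it is not. If $\zeta=o+t\tau$ with real $t$ and $|\tau|=1$, then $\mathsf Ez^2-(\mathsf Ez)^2=\tau^2\operatorname{Var}t$ whatever the variances are. Orthogonal regression uses only this quantity and the mean.

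For two lines there is an obstacle. For a polynomial $q$ and a real number $v$, put
$$T_vq=\sum_{j\ge0}\frac{(v/2)^j}{j!}\Delta^jq .$$
Then $T_uT_v=T_{u+v}$, and $T_vq(\zeta)=\mathsf Eq(\zeta+\sqrt v\gamma)$ for $v\ge0$. Adjusted least squares is built on polynomials $q$ for which $T_vq$ vanishes on $X$ at one value of $v$.

Suppose that this holds on a whole interval of values. Then every $\Delta^jq$ vanishes on $X$, so $q$ is odd under reflection in each line. Hence $q$ is invariant under rotation by $2\theta$. If $\theta/\pi$ is irrational, then $q$ is radial and therefore zero.

So only approximately unbiased polynomials are available. We find the best trade-off between their bias and variance, and show that no other method does better.

### 1.3 Earlier work

**Fitting algebraic sets.** Adjusted least squares is extended to hypersurfaces in [17]. Parametric rates, in some cases up to logarithms, are obtained in [5] for algebraic sets under a known error covariance. The rate $n^{-1/2}$ for the geometry of a junction under an unknown blur is obtained in [14]. Minimizing distances to several lines can be inconsistent [9]. Classification of points near two lines is studied in [2].

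**Unequal variances.** Variances as incidental parameters go back to Neyman and Scott [11]. See [4] for recent results on a single regression. We know of no earlier minimax result for two lines with variances that may vary with the true point.

**Gaussian mixtures.** Our lower bound uses the known method of matching moments and expanding in Hermite polynomials [3, 18]. The closest rate is due to Nguyen, Le, Bariletto and Ho [12]. Using polynomial test functions and moment matching, they obtain $\exp(-\Theta(\ln n/\ln\ln n))$ for local features of a Gaussian location mixture with common covariance. In the present model a common covariance gives the parametric rate, and the whole loss comes from the spread of the variances.

**Rational angles.** The reflection argument of Section 1.2 is familiar from injectivity sets for circular means [1] and from Heisenberg uniqueness pairs [6, 10]. Minimax rates that depend on Diophantine approximation occur in boxcar deconvolution [7].

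### 1.4 Notation

Positive constants $c$ and $C$ depend only on $A$ unless stated otherwise, and may change from line to line. The norm $\|q\|$ of a polynomial in two real variables is the sum of the absolute values of its coefficients. We put
$$\Lambda_n=\frac{\ln n}{\ln\ln n},\qquad s_m(\theta)=\min_{1\le d\le m}|\sin d\theta| ,$$
where $d$ runs over integers.

### 1.5 Outline

Section 2 defines the estimator and states the inequalities that bound its error. Section 3 gives the lower bound and the three main theorems. Appendix A contains the proofs.

## 2 Estimator

### 2.1 Minimum distance estimator

For distributions on the plane, define
$$D(P,P')=\sup_{N\ge1}\ \max_{a+b=N}\ (4A\sqrt N)^{-N}\Bigl|\int x^ay^b\,d(P-P')\Bigr| .$$
Let $\mathbb P_n$ be the empirical distribution of the observations. We have $\mathsf E|z_j|^{2N}\le(2A\sqrt N)^{2N}$, and hence
$$\mathsf E\,D(\mathbb P_n,P_G)\le n^{-1/2}\sum_{N\ge1}(N+1)2^{-N}=3n^{-1/2}.$$

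Let $(\widehat X,\widehat G)$ minimize $D(\mathbb P_n,P_{\widehat G})$ over the class under consideration, up to an error $n^{-1/2}$. For measurability, take the first suitable element of a fixed dense sequence. The triangle inequality gives
$$\mathsf E\,D(P_{\widehat G},P_G)\le7n^{-1/2}.\tag{1}$$
This estimator attains all the upper bounds below. We make no claim about the cost of computing it.

### 2.2 Stability of the lines

In the next three statements, $\rho=\rho(X,X')$ and $D=D(P_G,P_{G'})$.

**Proposition 1.** *For every $\rho_0>0$ there is $D_0>0$ such that, for $(X,G),(X',G')\in\mathcal G(A)$, the inequality $D\le D_0$ implies $\rho\le\rho_0$.*

**Proposition 2.** *For $(X,G),(X',G')\in\mathcal G(A)$ and every integer $k\ge2$,*
$$\rho\le C8^{-k}+k^{Ck}D .$$

**Proposition 3.** *For every $\varepsilon\in(0,1/2)$ there are $N_0$ and $C_\varepsilon$, depending only on $\varepsilon$ and $A$, such that for all $h\in[0,A]$, all $(X,G),(X',G')\in\mathcal G(h)$ and all odd $N\ge N_0$,*
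$$\rho\le C_\varepsilon^N\bigl(N^{N/2}D+(hN)^{(1-\varepsilon)N/2}\bigr).$$

Proposition 3 rests on polynomials of degree about $N$ whose bias vanishes to order almost $N/2$ in the variance. The main difficulty is to bound their coefficients uniformly in $\theta$.

## 3 Minimax rates

### 3.1 Lower bound

**Proposition 4.** *Let $\sin\theta\ge1/A$. There is an absolute constant $m_0$ such that for all $n\ge1$, $h\in[0,A]$ and integers $m\ge m_0$,*
$$R_n(h)\ge R_n^\theta(h)\ge C^{-m}s_m(\theta)\min\bigl\{1,\ (hm)^{m/2},\ m^{m/2}n^{-1/2}\bigr\}.$$
*Also $R_n^\theta(h)\ge cn^{-1/2}$. Both bounds hold as well for estimating $o$ when the directions of the lines are known.*

### 3.2 Unknown angle

The next two theorems together cover all values of $h$.

**Theorem 5.** *For all large $n$ and all $h\in[1/\Lambda_n,A]$,*
$$\exp\Bigl(-C\frac{\ln n}{\ln\ln n}\Bigr)\le R_n(h)\le\exp\Bigl(-c\frac{\ln n}{\ln\ln n}\Bigr).$$

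**Theorem 6.** *Let $0\le h_n\le1/\Lambda_n$ and $m_n=\ln n/\ln(1/h_n)$, with $m_n=0$ if $h_n=0$.*

1. *If $m_n$ is bounded, then $R_n(h_n)\asymp n^{-1/2}$.*
2. *If $m_n\to\infty$, then $R_n(h_n)=n^{-1/2}\,m_n^{(1/2+o(1))m_n}$.*

*In particular, for $b\ge1$,*
$$R_n\bigl((\ln n)^{-b}\bigr)=n^{-\frac{b-1}{2b}+o(1)}.$$

There are thus two thresholds. The rate $n^{-1/2}$ is attainable if and only if $h_n=O(n^{-a})$ for some $a>0$. A polynomial rate is attainable if and only if $h_n=O((\ln n)^{-b})$ for some $b>1$. By the last sentence of Proposition 4, both theorems also hold for the intersection point alone.

### 3.3 Known angle

**Theorem 7.** *Fix $h\in(0,A]$ and $\theta$ with $\sin\theta\ge1/A$.*

1. *If $\theta/\pi$ is rational, then $R_n^\theta(h)\asymp n^{-1/2}$.*
2. *If $\theta/\pi$ is irrational, then $R_n^\theta(h)\ge e^{-C\Lambda_n}$ for infinitely many $n$. For almost every $\theta$ this holds for all large $n$.*
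3. *For irrational $\theta/\pi$, we have $R_n^\theta(h)=n^{-o(1)}$ if and only if $\ln|\sin k\theta|=o(k\ln k)$ as $k\to\infty$.*

*Remark 1.* Theorems 5–7 also hold in the functional model, where the $(\zeta_j,v_j)$ are nonrandom and $G$ is their empirical distribution. The proof of (1) uses only independence, so the upper bounds are unchanged. The two distributions in the proof of Proposition 4 give each half-line probability at least $(1-1/A)/8>1/A$. Their empirical distributions therefore satisfy (C3) with probability at least $1-4e^{-cn}$, and the lower bounds change by at most $Ce^{-cn}$.

## A Proofs

### Proof of Proposition 1

The set $\mathcal G(A)$ is compact for the metric $\rho$ and weak convergence. It therefore suffices to show that $D=0$ implies $X=X'$.

Let $\mu$ be the difference of the $\zeta$-marginals of $G$ and $G'$. The polynomials $z^k$ are harmonic, so $D=0$ gives $\int\zeta^kd\mu=0$ for all $k\ge0$. Hence the Cauchy transform $\int(\zeta-z)^{-1}d\mu(\zeta)$ vanishes for $|z|>A$.

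Suppose that one of the four open half-lines of $X$ from $o$ does not meet $X'$. Near any of its points, both sides can be joined to $\{|z|>A\}$ without meeting $X\cup X'$. By analytic continuation, the Cauchy transform vanishes almost everywhere near that point. Its distributional $\bar\partial$-derivative is $-\pi\mu$, so $\mu=0$ on the half-line. This contradicts (C3).

Thus each of the four open half-lines of $X$ meets $X'$, and conversely. Suppose that $X\ne X'$. If the pairs share a line, then the other line of $X$ meets $X'$ in at most one point besides $o$, which is impossible.

If they share no line, then $X\cap X'$ consists of exactly four points, one on each half-line of $X$. These are the vertices of a convex quadrilateral whose diagonals span the lines of $X$. By symmetry the diagonals also span the lines of $X'$, a contradiction. ∎

### Preliminaries for Propositions 2 and 3

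If $\deg q\le N$, then $\|\Delta q\|\le N^2\|q\|$, and so
$$\|\Delta^jq\|/j!\le e^NN^j\|q\|.\tag{2}$$
For $0\le s\le A$ we have $\int T_{v-s}q(\zeta)\,dG=\int T_{-s}q\,dP_G$. Apply the definition of $D$ to each term of $T_{-s}q$, using (2) and $\deg\Delta^jq\le N-2j$. This gives
$$\Bigl|\int T_{v-s}q(\zeta)\,d(G'-G)\Bigr|\le C^NN^{N/2}\|q\|\,D.\tag{3}$$

We may assume that $\rho$ is positive and smaller than any prescribed constant $\rho_0$. Indeed, if $\rho>\rho_0$, then Proposition 1 gives $\rho\le3AD/D_0$.

Number the lines so that $\ell_l'$ is close to $\ell_l$, and let $\tau_l$ be a unit vector along $\ell_l$. In the coordinates $\zeta=o+(t+iy)\tau_l$, the line $\ell_l'$ has an equation
$$y=V_l(t)=a_l+b_lt .$$
Put $\delta=\max_l(|a_l|+|b_l|)$, and let the maximum be attained at $l=1$. By (C1), $c\rho\le\delta\le C\rho$.

After an isometry, $o=0$, $\tau_1=1$, $\tau_2=e^{i\theta}$, and all true points satisfy $|\zeta|\le2A$. The isometry changes the norm of a polynomial of degree $N$ by a factor at most $C^N$, so (3) remains valid.

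Write $G'=G_1'+G_2'$, with $G_l'$ carried by $\ell_l'$. The two half-lines of $\ell_1'$ in (C3) lie in $\{t\ge1/(2A)\}$ and $\{t\le-1/(2A)\}$. On one of them $a_1b_1t\ge0$. Hence
$$G_1'\Bigl\{|t|\ge\frac1{2A},\ |V_1(t)|\ge\frac\delta{2A}\Bigr\}\ge\frac1A.\tag{4}$$

### Proof of Proposition 2

We use Mergelyan's theorem [13, Chapter 20]: if a compact subset of $\mathbb C$ has connected complement, then every function continuous on it and holomorphic in its interior is a uniform limit of polynomials in $z$.

Let $S=\{z:|z|\le2A,\ |\operatorname{Im}z|\ge|z|/A\}$. The set $S\cup[-2A,2A]$ is star-shaped, so its complement is connected. Consider the function equal to $0$ on $S$ and to $\frac32\min(1,2A|t|)$ on the segment. Approximate it within $1/8$ by a polynomial $p$. Averaging $p(z)$ with $\overline{p(\bar z)}$ makes the coefficients real.

Then $|p|\le1/4$ near $S$, $|p|\le2$ near the segment, and $p(t)\ge1$ for $1/(2A)\le|t|\le2A$. The polynomial and the neighbourhoods depend only on $A$.

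Define the harmonic polynomial
$$q(z)=\frac1\delta\operatorname{Im}\int_0^zV_1(w)p(w)^{2k}dw .$$
It has $\deg q\le Ck$ and $\|q\|\le C^k$, and it vanishes on $\ell_1$. For small $\delta$ we have $|q|\le C16^{-k}$ at the true points on $\ell_2$ and $\ell_2'$. At the true points on $\ell_1'$, Taylor's formula gives
$$q(t+iV_1(t))=\delta^{-1}V_1(t)^2p(t)^{2k}+O(k4^k\delta^2).$$
Since $T_uq=q$, inequalities (3) and (4) yield, for every $k\ge2$,
$$c\delta\le k^{Ck}D+C16^{-k}+Ck4^k\delta^2 .$$

Choose $k_*$ with $8^{-k_*-1}<\delta\le8^{-k_*}$. At $k=k_*$ the last two terms are at most $Ck_*2^{-k_*}\delta$, and they are absorbed when $\delta$ is small. Thus $\delta\le k_*^{Ck_*}D$.

For $k\ge k_*$ this gives $\delta\le k^{Ck}D$. For $k<k_*$ we have $\delta\le8^{-k}$. ∎

### Two lemmas

Write $|f|_\infty=\max_{k=0,\dots,N}|f(k)|$.

**Lemma 8.** *For $\varepsilon\in(0,1/2)$ there are $\kappa\in(0,\varepsilon)$ and $N_0$, depending only on $\varepsilon$ and $A$, with the following property. Let $N\ge N_0$ and $y_k=y_0\omega^k$, where $|y_0|=|\omega|=1$ and $|\omega-1|\ge2/A$. Let $P$ and $Q$ be complex polynomials with $\deg P\le\kappa N$ and $\deg Q\le(1-\varepsilon)N$, and put*
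$$E(k)=(1+y_k)P(k)+(1-y_k)Q(k).$$
*Then $|P|_\infty\le(6A)^N|E|_\infty$.*

*Proof.* Choose $\eta\in(0,1/A)$ with $(60\eta/\varepsilon)^{\varepsilon/5}\le1/(9A)$. Let $L$ be the least positive integer with $|\omega^L-1|\le\eta$. Then $L\ge2$, and $L\le L_0:=\lceil2\pi/\eta\rceil$ by the pigeonhole principle.

Write $\omega^L=e^{i\lambda}$ with $|\lambda|\le2\eta$. Put $w(x)=1-y_0^Le^{i\lambda x}$, so that $w(k)=1-y_k^L$. Throughout, $N$ is large in terms of $\varepsilon$ and $A$.

*Step 1.* We find a polynomial $W$ of degree less than $M=\lfloor\varepsilon N/4\rfloor$ such that
$$|w-W|\le(8A)^{-N}|w|\quad\text{on }[0,N].\tag{5}$$
If $\lambda=0$, take $W=w$. Otherwise $w$ has at most $\eta N+1\le M$ zeros in $[-N,2N]$. Add points of $[0,N]$ to these zeros to obtain $M$ distinct nodes $x_j$, and let $W$ interpolate $w$ at the nodes.

For $x\in[0,N]$, let $r$ be the distance from $x$ to the nearest zero of $w$. Then $|w(x)|\ge2|\lambda|r/\pi$. Either that zero is a node or $r\ge N$. In both cases $\prod_j|x-x_j|\le2r(2N)^{M-1}$.

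The interpolation remainder bound, with $M-1\ge\varepsilon N/5$, gives
$$|w(x)-W(x)|\le\frac{|\lambda|^M}{M!}\prod_j|x-x_j|\le\pi\frac{(4\eta N)^{M-1}}{M!}|w(x)|\le\pi\Bigl(\frac{60\eta}\varepsilon\Bigr)^{\varepsilon N/5}|w(x)| .$$
This implies (5).

*Step 2.* Put $S_k=1+2y_k+\dots+2y_k^{L-1}+y_k^L$. Then
$$S_kP(k)+w(k)Q(k)=(1+y_k+\dots+y_k^{L-1})E(k).$$
In particular $|wQ|_\infty\le2L(|P|_\infty+|E|_\infty)$. By (5), the sequence $f(k)=S_kP(k)+W(k)Q(k)$ satisfies
$$|f|_\infty\le2L\bigl(|E|_\infty+(8A)^{-N}|P|_\infty\bigr).\tag{6}$$

*Step 3.* We recover $P$ from $f$. Put $K=\lfloor\kappa N\rfloor+1$ and $N_1=\lfloor(1-\varepsilon/2)N\rfloor$. Then $N_1$ exceeds the degrees of $P$ and $WQ$. Take $\kappa$ so small that $L_0K\le\varepsilon N/2$.

Let $\nabla$ be the forward difference. The operator
$$\nabla^{N_1}\prod_{l=2}^L(\nabla+1-\omega^l)^K$$
has order at most $N-K$. Written as a polynomial in the shift $1+\nabla$, it has coefficients whose absolute values sum to at most $2^N$.

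It annihilates every term of $f$ except $2y_kP(k)$. That term is mapped to $2y_k\widetilde P(k)$, where
$$\widetilde P=\Phi(\nabla)P,\qquad\Phi(x)=(\omega-1+\omega x)^{N_1}\prod_{l=2}^L(\omega-\omega^l+\omega x)^K .$$
Hence $|\widetilde P(k)|\le2^N|f|_\infty$ for $0\le k<K$. As $\deg\widetilde P<K$, it follows that $|\nabla^j\widetilde P(0)|\le2^{N+K}|f|_\infty$ for all $j$.

By the minimality of $L$, we have $|\omega-\omega^l|>\eta$ for $2\le l\le L$. Therefore $|1/\Phi(x)|\le A^N(2/\eta)^{(L-1)K}$ for complex $|x|\le\eta/2$. By Cauchy's inequalities, the first $K$ Taylor coefficients of $1/\Phi$ are at most $A^N(2/\eta)^{LK}$ in modulus.

On polynomials of degree less than $K$ we have $\nabla^K=0$. So $P$ is obtained from $\widetilde P$ by substituting $\nabla$ into this truncated Taylor series. Newton's formula $P(k)=\sum_j\binom kj\nabla^jP(0)$ now gives
$$|P|_\infty\le(4A)^NK2^K(2/\eta)^{L_0K}|f|_\infty\le(5A)^N|f|_\infty ,$$
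provided $\kappa$ is small enough.

Substitute (6). The term $2L(5/8)^N|P|_\infty$ is absorbed for large $N$, and the lemma follows. ∎

**Lemma 9.** *Let $\varepsilon$, $\kappa$, $N_0$ be as in Lemma 8, with $N_0$ increased so that $\kappa N_0\ge2$. Let $\ell_1=\mathbb R$, $\ell_2=e^{i\theta}\mathbb R$ and $\sin\theta\ge1/A$. For each $N\ge N_0$ there is a real homogeneous polynomial $q_N$ of degree $N$, with $\|q_N\|\le C^N$, such that:*

1. *$\Delta^jq_N$ vanishes on both lines for $0\le2j\le(1-\varepsilon)N$;*
2. *the normal derivative of $\Delta^jq_N$ vanishes on both lines for $3\le2j+1\le\kappa N$;*
3. *the normal derivative $\partial_yq_N$ equals $t^{N-1}$ on $\ell_1$ and $0$ on $\ell_2$.*

*Proof.* The conditions are preserved by taking real parts, so complex coefficients may be used. Let
$$q_N=\sum_{k=0}^Nc_kz^k\bar z^{N-k},\qquad d_k=2k-N .$$
In polar coordinates,
$$\Delta^jq_N=r^{N-2j}\sum_kc_k\pi_j(d_k)e^{id_k\varphi},\qquad\pi_j(d)=\prod_{l=0}^{j-1}\bigl((N-2l)^2-d^2\bigr).$$
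The polynomial $\pi_j$ is even and has degree $2j$. Also $\pi_0=1$, and $\pi_j(N)=0$ for $j\ge1$.

On the set $\{d_0,\dots,d_N\}$, consider the linear space of functions
$$Z(d)=P_1(d)+Q_1(d)+e^{id\theta}\bigl(P_2(d)+Q_2(d)\bigr).$$
Here the $P_l$ are odd polynomials of degree at most $\kappa N$, and the $Q_l$ are even polynomials of degree at most $(1-\varepsilon)N$. With $y=e^{id\theta}$,
$$\begin{aligned}Z(d)-yZ(-d)&=(1+y)(P_1+P_2)(d)+(1-y)(Q_1-Q_2)(d),\\ Z(d)+yZ(-d)&=(1-y)(P_1-P_2)(d)+(1+y)(Q_1+Q_2)(d).\end{aligned}$$
Apply Lemma 8 to both identities, with $\omega=e^{2i\theta}$ and $y_0=\pm e^{-iN\theta}$. We obtain $|P_1(N)|\le2(6A)^N\max_k|Z(d_k)|$.

Thus $Z\mapsto P_1(N)/(iN)$ is a well-defined linear functional of norm at most $2(6A)^N$. By the Hahn–Banach theorem, there are $c_k$ with
$$\sum_k|c_k|\le2(6A)^N,\qquad\sum_kc_kZ(d_k)=\frac{P_1(N)}{iN}\quad\text{for all }Z .$$

Take $Q_l=\pi_j$, with the other three polynomials zero, to get property 1. Take $P_l(d)=id\,\pi_j(d)$ in the same way to get properties 2 and 3. In each case homogeneity extends the identity from $r=1$ to the whole line. Finally, $\|q_N\|\le2(12A)^N$. ∎

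### Proof of Proposition 3

*Step 1: the two intervals of variances are close.* Let $s$ and $s'$ be their left endpoints. Interchanging the pairs if necessary, assume that $s\le s'$.

Let $g$ be the product of the signed distances to $\ell_1$ and $\ell_2$. For $0\le u\le A$ we have $T_u(g^2)(\zeta)=\mathsf Eg(\zeta+\sqrt u\gamma)^2$. At the true points on $X$ this is at most $Cu$.

The part of $g(\zeta+\sqrt u\gamma)$ that is linear in $\gamma$ is orthogonal to the rest. So, by (C1), at every point $\zeta$,
$$T_u(g^2)(\zeta)\ge u\,|\operatorname{grad}g(\zeta)|^2\ge cu|\zeta-o|^2 .$$
Of two opposite half-lines in (C3) for $X'$, one is at distance at least $1/A$ from $o$. Hence $\int|\zeta-o|^2dG'\ge A^{-3}$.

Now (3) with $q=g^2$ gives $s'-s\le C(h+D)$. Under both $G$ and $G'$, therefore,
$$0\le u:=v-s\le H:=C(h+D).$$

*Step 2: the test polynomial.* Use the coordinates from the preliminaries, and take $N_0$ odd. Let $N\ge N_0$ be odd with $HN\le c_1$, where $c_1\in(0,1)$ is a small constant depending on $\varepsilon$ and $A$. Put
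$$q=(a_1q_N+b_1q_{N+1})/\delta .$$
By (2), the $j$th term of $T_uq$ has norm at most $C^N(HN)^j$. For $|t|\le2A$, Lemma 9 gives
$$\begin{aligned}T_uq(t\tau_l)&=O\bigl(C^N(HN)^{(1-\varepsilon)N/2}\bigr),\\ \partial_yT_uq(t\tau_l)&=\mathbf 1_{\{l=1\}}\,\delta^{-1}V_1(t)t^{N-1}+O\bigl(C^N(HN)^{\kappa N/4}\bigr).\end{aligned}$$
The second derivatives of $T_uq$ are $O(C^N)$ for $|\zeta|\le2A$. Taylor's formula in the normal direction yields
$$\int T_uq\,d(G'-G)=\frac1\delta\int V_1^2t^{N-1}dG_1'+O\Bigl(C^N\bigl[(HN)^{(1-\varepsilon)N/2}+\delta(HN)^{\kappa N/4}+\delta^2\bigr]\Bigr).$$

Since $N-1$ is even, (4) shows that the first term on the right is at least $(2A)^{-N-2}\delta$. For small $c_1$ it absorbs the middle error term. By (3), there is a constant $B\ge2$ such that
$$\delta\le B^N\bigl(N^{N/2}D+(HN)^{(1-\varepsilon)N/2}+\delta^2\bigr).\tag{7}$$

*Step 3: removing the quadratic term.* We claim that for all odd $N\ge N_0$,
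$$\rho\le C_\varepsilon^N\bigl(N^{N/2}D+\min(1,HN)^{(1-\varepsilon)N/2}\bigr).\tag{8}$$
If $HN>c_1$, this follows from $\rho\le3A$. So let $HN\le c_1$. As noted in the preliminaries, we may assume that $\delta\le B^{-N_0}/2$.

If $\delta\le B^{-N}/2$, then (8) follows from (7). Otherwise let $N'$ be the largest odd integer with $\delta\le B^{-N'}/2$. Then $N_0\le N'<N$, and (7) at $N'$ gives
$$\tfrac12B^{-N'-2}<\delta\le2B^{N'}\bigl(N^{N/2}D+c_1^{N'/4}\bigr).$$
The constant $B$ does not depend on $c_1$. We may therefore take $c_1$ so small that $4B^{2k+2}c_1^{k/4}\le1/2$ for all $k\ge1$. Then $1\le8B^{2N}N^{N/2}D$, and (8) again follows from $\rho\le3A$.

It remains to replace $H$ by $h$. If $D\le h$, then $H\le Ch$. If $D>h$, then the last term in (8) is at most $HN\le CND$. ∎

### Proof of Proposition 4

We use Le Cam's two-point bound together with Pinsker's inequality [16, Chapter 2]. If two parameters are at distance $\delta$, and the Kullback–Leibler divergence for one observation is at most $1/(2n)$, then the minimax risk is at least $\delta/4$. This divergence does not exceed the $\chi^2$ divergence.

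Let $\tau_1=1$, $\tau_2=e^{i\theta}$ and $X=\tau_1\mathbb R\cup\tau_2\mathbb R$. Let $G_0$ be the distribution of
$$\zeta=t\tau_l,\qquad v=1+hu,$$
where $l\in\{1,2\}$, $t\in[-1,1]$ and $u\in[0,1]$ are independent and uniform.

For $0<\delta\le c$, let $(X_1,G_1)$ be the image of $(X,G_0)$ under $\zeta\mapsto e^{i\delta}\zeta$. For the assertion about $o$, use $\zeta\mapsto\zeta+\delta$ instead. In both cases $\rho(X,X_1)=\delta$, and each true point moves by at most $\delta$.

For $h=0$, convexity bounds the Kullback–Leibler divergence between $P_{G_1}$ and $P_{G_0}$ by $\delta^2/2$. The risks increase with $h$, so the bound $cn^{-1/2}$ follows for all $h$.

For the main bound, monotonicity allows us to assume that $0<h\le1/m$. We may also assume that $s_m=s_m(\theta)>0$. Put $\Gamma=\delta/s_m$. We shall reweight $G_0$, keeping the lines fixed, so that it imitates $G_1$.

*Step 1: generating functions.* For a signed measure $\mu$, let $F_{\mu,N}$ be the homogeneous part of degree $N$ of
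$$F_\mu(w)=\int\exp\bigl(\langle w,\zeta\rangle+(v-1)|w|^2/2\bigr)d\mu,\qquad w\in\mathbb R^2 .$$
Take $\mu=G_1-G_0$. Integrate the derivative of $e^{\langle w,\zeta\rangle}$ along the segment from each true point to its image. On these segments $|\zeta|\le2$. Also $\|\langle w,\zeta\rangle\|\le\sqrt2|\zeta|$, and the norm is submultiplicative. Hence
$$\sum_N\|F_{\mu,N}\|r^N\le\delta\exp(5r+r^2/m),\qquad r>0.\tag{9}$$
With $r=m$, this gives $\|F_{\mu,N}\|\le\delta e^{6m}m^{-N}$.

*Step 2: splitting between the lines.* Regard $w$ as a complex number. For $N\le m$, the Fourier expansion on the unit circle gives
$$F_{\mu,N}(w)=\sum_{\substack{0\le d\le N\\ d\equiv N\ (\mathrm{mod}\ 2)}}|w|^{N-d}\operatorname{Re}(c_dw^d),\qquad|c_d|\le2\|F_{\mu,N}\| .$$
For $d\ge1$, write $c_d=c_{1d}\bar\tau_1^d+c_{2d}\bar\tau_2^d$ with real $c_{ld}$. Then $|c_{ld}|\le|c_d|/s_m$. Assign the term $d=0$ to the first line.

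By the Chebyshev formula for $\cos d\varphi$, the function $\operatorname{Re}\,(w\bar\tau_l)^d$ is a polynomial in $\langle w,\tau_l\rangle$ and $|w|^2$. The absolute values of its coefficients sum to at most $3^d$. Therefore
$$\sum_{N\le m}F_{\mu,N}(w)=\sum_{l=1}^2\sum_{k+2j\le m}f_{lkj}\langle w,\tau_l\rangle^k|w|^{2j},\qquad|f_{lkj}|\le C^m\Gamma m^{-k-2j},$$
with $f_{l00}=0$.

Put $M_{lkj}=k!\,j!\,(2/h)^jf_{lkj}$ for $k+2j\le m$, and $M_{lkj}=0$ otherwise. Then
$$|M_{lkj}|\le C^m\Gamma(hm)^{-j}.\tag{10}$$

*Step 3: reweighting.* Let $\alpha_0,\dots,\alpha_m$ be the polynomials of degree at most $m$ that are dual to $1,t,\dots,t^m$ under the uniform distribution on $[-1,1]$. Let $\beta_0,\dots,\beta_m$ be the analogous polynomials on $[0,1]$.

They are bounded by $C^m$ on these intervals. Indeed, $\alpha_k=\sum_{p\le m}([t^k]L_p)L_p$, where the $L_p$ are the orthonormal Legendre polynomials, whose coefficients are at most $C^p$ in modulus. The same holds for $\beta_j$ with the shifted Legendre polynomials.

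Define
$$\psi(l,t,u)=2\sum_{k,j\le m}M_{lkj}\alpha_k(t)\beta_j(u),\qquad\nu=\psi G_0 ,$$
and let $\nu_l$ be the part of $\nu$ on the $l$th line. Then $\int t^ku^jd\nu_l=M_{lkj}$ for $k,j\le m$. Consequently $F_{\nu,N}=F_{\mu,N}$ for $N\le m$. In particular, $\nu$ has total mass zero. By (10),
$$|\psi|\le C^m\Gamma(hm)^{-m/2}.\tag{11}$$

For all $k,j\ge0$ we have
$$\Bigl|\int t^ku^jd\nu_l\Bigr|\le C^m\Gamma(hm)^{-j}.$$
For $j\le m$ this follows from (10) and duality in $u$. For $j>m$ it follows from (11), since $hm\le1$. Hence (9) also holds for $\nu$, with $C^m\Gamma$ in place of $\delta$.

Take $r=\sqrt{mN}$ in these two versions of (9). We obtain
$$\|F_{\mu-\nu,N}\|\le C^m\Gamma e^{6N}(mN)^{-N/2},\qquad N>m.\tag{12}$$

*Step 4: the divergence.* Suppose that $|\psi|\le1/2$, and put $G_2=G_0+\nu$. Each half-line in (C3) has $G_2$-probability at least $(1-1/A)/8>1/A$. Thus $(X,G_2)$ and $(X_1,G_1)$ both belong to $\mathcal G(h)$.

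Let $\phi$ be the standard normal density on the plane, and let $p_k$ be the density of $P_{G_k}$. Averaging over $\pm\zeta$ and using $1\le v\le3/2$ gives $p_0\ge\phi/4$. Hence $p_2\ge\phi/8$.

Since $v\le3/2$, the function $(p_1-p_2)/\phi$ lies in $L^2(\phi)$. Moreover,
$$F_{\mu-\nu}(w)=\int e^{\langle w,z\rangle-|w|^2/2}\bigl(p_1(z)-p_2(z)\bigr)dz$$
is the generating function of its Hermite coefficients. By Parseval's identity and (12),
$$\chi^2(P_{G_1},P_{G_2})\le8\sum_{N>m}N!\,\|F_{\mu-\nu,N}\|^2\le C^m\Gamma^2\sum_{N>m}\Bigl(\frac{e^{12}}m\Bigr)^N\le C^m\Gamma^2m^{-m}$$
for $m\ge m_0=\lceil2e^{12}\rceil$.

Now choose
$$\delta=C_1^{-m}s_m\min\{(hm)^{m/2},\ m^{m/2}n^{-1/2}\}$$
with $C_1$ large. Then (11) gives $|\psi|\le1/2$, and the divergence is at most $1/(2n)$. The two-point bound completes the proof. ∎

### Proofs of Theorems 5 and 6

For the lower bounds take $\theta=\pi(\sqrt2-1)$. The distance from $d\sqrt2$ to the integers is at least $1/(4d)$, so $s_m(\theta)\ge1/(2m)$.

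In Theorem 5, apply Proposition 4 with $m=\lceil2\Lambda_n\rceil$. Then $hm\ge1$, and $m^m\ge n$ for large $n$. This gives the lower bound.

For the upper bound, apply Proposition 2 and (1) with $k=\lfloor c\Lambda_n\rfloor$. Here $c$ is so small that $k^{Ck}\le n^{1/4}$.

In Theorem 6, let $N$ be the least odd integer with $N\ge\max\{N_0,\ m_n/(1-\varepsilon)\}$. Then $h_n^{(1-\varepsilon)N/2}\le n^{-1/2}$. Proposition 3 and (1) give
$$R_n(h_n)\le8C_\varepsilon^NN^{N/2}n^{-1/2}.$$
If $m_n$ is bounded, this and the bound $cn^{-1/2}$ prove part 1. If $m_n\to\infty$, then for every $\varepsilon\in(0,1/2)$,
$$\limsup_{n\to\infty}\frac{\ln(\sqrt nR_n(h_n))}{m_n\ln m_n}\le\frac1{2(1-\varepsilon)} .$$

For the matching lower bound take $m=\lfloor m_n\rfloor$. For large $n$ we have $h_nm\le2$, and therefore
$$m^{m/2}n^{-1/2}\le(h_nm)^{m/2}\le2^{m/2}.$$
Proposition 4 now gives $R_n(h_n)\ge C^{-m}m^{m/2}n^{-1/2}$, which proves part 2.

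Finally, if $h_n=(\ln n)^{-b}$, then $m_n\ln m_n\sim b^{-1}\ln n$. ∎

### Proof of Theorem 7

Constants in the upper bounds may now depend on $\theta$. We first show that for two pairs in the subclass and every $k\ge1$,
$$\rho\le C^k\bigl(k^kD+|\sin k\theta|\bigr).\tag{13}$$
Let $c$ be small. If $\rho>c/k$, apply Proposition 2 with an index of order $\ln(2k)$, chosen so that its first term is at most $\rho/2$. This gives $\rho\le C^kD$.

If $\rho\le c/k$, then $X'=e^{i\beta}X$ with $|\beta|=\rho$. Choose coordinates with $X=\mathbb R\cup e^{i\theta}\mathbb R$. Since $|e^{2ik\theta}-1|=2|\sin k\theta|$,
$$\int\operatorname{Im}\zeta^{2k}\,d(G'-G)=\sin(2k\beta)\int|\zeta|^{2k}dG'+O\bigl(C^k|\sin k\theta|\bigr).$$
Here $|\sin2k\beta|\ge\rho$, and $\int|\zeta|^{2k}dG'\ge A^{-2k-1}$ by (C3). The polynomial $\operatorname{Im}z^{2k}$ is harmonic, so (3) bounds the left side by $C^kk^kD$. This proves (13).

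*Part 1.* Choose $k$ with $\sin k\theta=0$, and combine (13) with (1). The lower bound is in Proposition 4.

*Part 2.* Let $k_j$ be the denominators of the convergents of $\theta/\pi$. By their best approximation property, the distance from $d\theta/\pi$ to the integers is at least $1/(2k_{j+1})$ for $1\le d<k_{j+1}$.

Thus $s_m(\theta)\ge1/(m+1)$ for $m=k_{j+1}-1$. Apply Proposition 4 with $n=m^m$, for which $m\sim\Lambda_n$.

For almost every $\theta$, the Borel–Cantelli lemma gives $s_m(\theta)\ge c(\theta)m^{-2}$ for all $m$. We may then take $m=\lceil2\Lambda_n\rceil$ for every large $n$.

*Part 3.* If the condition holds, then $\ln s_m(\theta)=o(m\ln m)$. Proposition 4 with $m=\lceil2\Lambda_n\rceil$ gives $R_n^\theta(h)\ge n^{-o(1)}$.

If it fails, there is $a\in(0,1)$ with $|\sin k\theta|\le k^{-ak}$ for infinitely many $k$. For large such $k$ and $n=k^{4k}$, inequalities (13) and (1) give
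$$R_n^\theta(h)\le C^kk^{-ak}\le n^{-a/5}.\qquad∎$$

## References

1. M. L. Agranovsky, E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.* 139 (1996).
2. K. Alaluusua, K. Avrachenkov, B. R. Vinay Kumar, L. Leskelä. Consistent line clustering using geometric hypergraphs. arXiv:2505.24868.
3. T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39 (2011).
4. S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
5. A. González-Sanz, G. Mordant, Á. Samperio, B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.
6. K. Gröchenig, P. Jaming. The Cramér–Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs. arXiv:1608.06738.
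7. I. M. Johnstone, M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32 (2004).
8. A. Kukush, I. Markovsky, S. Van Huffel. Consistent estimation in an implicit quadratic measurement error model. *Comput. Statist. Data Anal.* 47 (2004).
9. G. Lerman, T. Zhang. Robust recovery of multiple subspaces by geometric $l_p$ minimization. *Ann. Statist.* 39 (2011).
10. N. Lev. Uniqueness theorems for Fourier transforms. *Bull. Sci. Math.* 135 (2011).
11. J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16 (1948).
12. T. Nguyen, D. Le, N. Bariletto, N. Ho. Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.
13. W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.
14. S. Sarkar, S. Baichoo. Junction geometry survives an unidentifiable blur. arXiv:2610.23912.
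15. S. Shklyar. Equivariant adjusted least squares estimator in two-line fitting model. *Mod. Stoch. Theory Appl.* 3 (2016), 19–45.
16. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
17. K. Usevich, I. Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. arXiv:1412.2291.
18. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48 (2020).
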